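\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Zc}{\mathcal{Z}_c}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\satv}{\operatorname{satv}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\dzv}{\operatorname{dzv}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Adaptive Semiglobal Nonlinear Output Regulation under
Linearized Excitation: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the semiglobal
regulation theorem of Wang and Kellett for minimum-phase systems
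with a monotone, nonlinearly parameterized immersion. One hypothesis
has to be corrected: we show that the theorem is false as stated in
their 2019 preprint, and we replace its excitation condition by the
linearized one that the original argument needs. For the
parameterizations exhibited in the preprint, the original condition
implies the corrected one. Boundedness and practical regulation hold
without excitation or monotonicity.
\end{abstract}

\section{Introduction}

In output regulation, a feedback controller has to keep the state of
a plant bounded and drive an error to zero, in spite of signals
produced by an exosystem. Since \cite{FW,IB}, this has been done by
placing in the controller an internal model that reproduces the
steady-state input. An internal model that adapts to unknown
exosystem parameters was designed in \cite{SIM}. The nonequilibrium
theory of \cite{BI03,BI04} allows zero dynamics with a compact
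attractor, and its adaptive version \cite{DMI} treats immersions that
are linear in the unknown parameters.

Wang and Kellett \cite{WK} proposed a regulator for immersions that
are only monotone in the parameters. An extended-state observer, as
in \cite{FK}, estimates the mismatch of the internal model, and this
estimate drives an identifier. A related estimation scheme appears in
\cite{Grip}, and different regulators for uncertain exosystems are
studied in \cite{BBM,WGB}. The main theorem of \cite{WK}, its
Proposition~2, asserts semiglobal asymptotic regulation. The proof
passes through $\omega$-limit sets, two applications of LaSalle's
theorem, an adaptation of \cite[Theorem~3.1]{SIM}, a converse
Lyapunov theorem, a nonlinear separation principle, and the high-gain
result \cite[Proposition~4]{DMI}. The only other treatment known to
us is the journal version \cite{WK20}, whose text was not available
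for comparison. All our statements about the theorem refer to the
preprint \cite{WK}.

This paper gives a proof that uses none of those results. The
observer error and the regulated output are treated together, by one
quadratic inequality. The remaining states are compared with an
auxiliary system over time windows of fixed length, by Gronwall's
inequality. Boundedness follows without any convergence of the
identifier. Convergence then follows from an inequality of the form
$\limsup D\le(C/\ell)\limsup D$, where $D$ measures the distance from
the steady state and $\ell$ is the observer gain. The proof also
yields an explicit feedback gain, and saturation levels that do not
depend on the initial conditions.

We do not prove the statement of \cite{WK} verbatim, because it is
false. Its excitation condition does not involve the adaptation gain
$\beta$, so it permits $\beta=0$, and inserting $\beta$ into the
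condition does not repair it. We replace that one condition by
Assumption~\ref{as5} below, without which the proof of
\cite[Lemma~2]{WK} fails. The class of plants, the form of the
regulator, the other assumptions and the conclusion are retained. For
the parameterizations exhibited in \cite{WK}, no change of hypothesis
is needed (Corollary~\ref{cor}).

The changes of coordinates used below come from \cite{WK}, and the
estimates draw on familiar ideas: saturation against peaking
\cite{EK}, decrease over time windows \cite{AP}, small-gain arguments
with upper limits \cite{Teel}, and the excitation estimate for
symmetric flows \cite{MN,And}. Each is proved in the form needed.

Section~\ref{s2} states the problem and the assumptions.
Section~\ref{s3} recalls the regulator and proves the main result,
with two lemmas proved in the Appendix. Section~\ref{s4} contains the
counterexamples, which the proof does not use, and Section~\ref{s5}
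concludes.

{\bf Notations:} $A_d$ is the $d\times d$ upper shift matrix,
$B_d=\col(0,\dots,0,1)$ and $C_d=(1,0,\dots,0)$. The Lie derivative
along $F$ is $L_F$. For a bounded signal $v$, we write
$\|v\|_a=\limsup_{t\to\infty}|v(t)|$.

\section{Preliminaries}\label{s2}
\subsection{Problem Statement}

The plant and the exosystem are
\begin{equation}\label{plant}
\begin{aligned}
\dot\rho&=0,\qquad \dot w=s(\rho,w),\\
\dot z&=f_0(\rho,w,z)+f_1(\rho,w,z,x)x,\\
\dot x&=q(\rho,w,z,x)+b(\rho,w,z,x)u,
\end{aligned}
\end{equation}
where $z\in\R^n$, $u\in\R$ is the control, and $x\in\R$ is the
measured and regulated output. The pair $(\rho,w)$ ranges over a
compact invariant set $\mathcal P\times\mathcal W$. All functions are
sufficiently smooth, and $b\ge b_0>0$. Given compact sets of initial
conditions, the goal is to obtain bounded trajectories with
$x(t)\to0$.

Put $\bz=(\rho,w,z)\in\mathcal P\times\mathcal W\times\R^n$. Setting
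$x=0$ in the equations for $\bz$ gives the zero dynamics
\begin{equation}\label{zd}
\dot\bz=\bff(\bz).
\end{equation}
The input that holds $x$ at zero is $q_0(\bz)=-q(\bz,0)/b(\bz,0)$.

\subsection{Standing Assumptions}

The first four assumptions are those of \cite{WK}.

\begin{assumption}\label{as1}
There are a nonempty compact set
$\Zc=\mathcal P\times\mathcal W\times\mathcal A_z$ and a class
$\mathcal{KL}$ function $\delta_1$ such that all solutions of
\eqref{zd} satisfy $|\bz(t)|_c\le\delta_1(|\bz(0)|_c,t)$, where
$|\cdot|_c$ is the distance to $\Zc$.
\end{assumption}

\begin{assumption}\label{as2}
There are $M\ge1$ and $a,\delta_2>0$ such that the solutions of
\eqref{zd} with $|\bz(0)|_c\le\delta_2$ satisfy
$|\bz(t)|_c\le M\mathrm e^{-at}|\bz(0)|_c$.
\end{assumption}

\begin{assumption}\label{as3}
There are a continuous map $\theta:\mathcal P\to\R^m$, a $C^d$ map
$\tau$ into $\R^d$, and a $C^2$ map $\phi:\R^m\times\R^d\to\R$ such
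that, on $\Zc$,
\[
L_{\bff}\tau=A_d\tau+B_d\phi(\theta(\rho),\tau),\qquad q_0=C_d\tau .
\]
\end{assumption}

We write $\theta$ for $\theta(\rho)$, $\phi_\vartheta$ for the row
gradient of $\phi$ in its first argument, and
$a_{0,i}=\max_{\mathcal P}|\theta_i|$.

\begin{assumption}\label{as4}
There are a smooth map $\beta:\R^d\to\R^m$ and a box
$\B=\{\vartheta:|\vartheta_i|\le a_{0,i}+\epsilon_{0,i}\}$, with
$\epsilon_{0,i}>0$, such that for all $\vartheta,\vartheta'\in\B$:
\begin{itemize}
\item[(i)]
$(\vartheta'-\theta)^\top\beta(r)\phi_\vartheta(\vartheta,r)
(\vartheta'-\theta)\le0$ for $r\in\tau(\Zc)$;
\item[(ii)] if
$\phi(\vartheta,\tau(\bz(t)))-\phi(\vartheta',\tau(\bz(t)))\equiv0$
along a solution of \eqref{zd} in $\Zc$, then $\vartheta=\vartheta'$.
\end{itemize}
\end{assumption}

As in \cite{WK}, $\phi$ and $\beta$ are cut off outside the compact
sets involved, so that $|\phi|\le a_1$ and $|\beta_i|\le a_{2,i}$
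everywhere. The next condition takes the place of
Assumption~\ref{as4}.(ii).

\begin{assumption}\label{as5}
If $v\in\R^m$ and, along a solution of \eqref{zd} in $\Zc$,
\[
\beta(\tau(\bz(t)))\,\phi_\vartheta(\theta,\tau(\bz(t)))\,v=0
\quad\text{for all }t\ge0,
\]
then $v=0$.
\end{assumption}

\begin{remark}
The proof of \cite[Lemma~2]{WK} rests on exponential stability of
$\dot v=\beta(\tau)\phi_\vartheta(\theta,\tau)v$ along every solution
in $\Zc$. A vector that violates Assumption~\ref{as5} is a nonzero
constant solution of this equation. Thus the original argument also
needs Assumption~\ref{as5}.
\end{remark}

\section{Adaptive Regulator Design}\label{s3}
\subsection{Adaptive Internal Model}

The regulator of \cite{WK} is
\begin{equation}\label{reg}
\begin{aligned}
u&=\eta_1-\kappa x,\\
\dot\eta&=A_d\eta+B_d\phi(\hat\theta,\eta)-S(\hat\xi,\hat\sigma),\\
\dot{\hat\theta}&=\beta(\eta)\sat_{d+1}(\hat\sigma)-\dzv(\hat\theta),\\
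\dot{\hat\xi}&=A_d\hat\xi+B_d\hat\sigma-S(\hat\xi,\hat\sigma)
 +\Lambda_\ell G(\kappa x-\hat\xi_1),\\
\dot{\hat\sigma}&=\ell^{d+1}g_{d+1}(\kappa x-\hat\xi_1),
\end{aligned}
\end{equation}
where $\Lambda_\ell=\diag(\ell,\dots,\ell^d)$,
$G=\col(g_1,\dots,g_d)$ and
\[
S(\hat\xi,\hat\sigma)=\satv((A_d+\lambda I)\hat\xi)
+B_d\sat_{d+1}(\hat\sigma).
\]
The maps $\satv$ and $\dzv$ act componentwise. Each $\sat_i$ is odd,
bounded, nondecreasing, $1$-Lipschitz, and equal to the identity on
$[-l_i,l_i]$. Each $\dz_i$ is the odd $C^1$ function with
\[
\dz_i'(r)=c_i\min\{1,\max\{0,(|r|-a_{0,i})/\epsilon_{0,i}\}\}.
\]
Let $g=\col(g_1,\dots,g_{d+1})$. We fix the parameters so that
\begin{equation}\label{par}
\begin{gathered}
F_e:=A_{d+1}-gC_{d+1}\ \text{is Hurwitz},\qquad\lambda>0,\\
l_1,\dots,l_d>0,\quad l_{d+1}>2a_1,\quad
c_i>4a_1a_{2,i}/\epsilon_{0,i}.
\end{gathered}
\end{equation}

\begin{remark}
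The slopes $c_i$ of \cite[(20)]{WK} satisfy \eqref{par}. Below,
$2a_1$ serves only as a bound on
$|\phi(\vartheta,r)-\phi(\theta,\tau(\bz))|$ for $\bz\in\Zc$, and it
may be replaced by the supremum of this quantity. The levels of
\cite[(31)]{WK} are then admissible as well, once the set over which
they are computed is taken large enough.
\end{remark}

\subsection{Stability Analysis of the Auxiliary System}

The set $\Zc$ is forward invariant by Assumption~\ref{as1}.
Differentiating $q_0$ along solutions in $\Zc$ therefore gives
$\tau_i=L_{\bff}^{i-1}q_0$ and $\phi(\theta,\tau)=L_{\bff}^dq_0$ on
$\Zc$. Since the assumptions involve only the values of $\tau$ on
$\Zc$, we may take, for all $\bz$,
\[
\tau=\col(q_0,L_{\bff}q_0,\dots,L_{\bff}^{d-1}q_0),\qquad
h=L_{\bff}^dq_0 .
\]
Then $L_{\bff}\tau=A_d\tau+B_dh$ everywhere, and
$h=\phi(\theta,\tau)$ on $\Zc$. Define
\begin{gather*}
\xi=\eta-\tau(\bz),\quad \sigma=\phi(\hat\theta,\eta)-h(\bz),\quad
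\tilde\theta=\hat\theta-\theta,\\
X=(\bz,\xi,\hat\theta),\quad D_0=|\bz|_c+|\xi|,\quad
D=D_0+|\tilde\theta|.
\end{gather*}
We regard $\eta$ and $\sigma$ as functions of $X$. Putting $x=0$ and
$(\hat\xi,\hat\sigma)=(\xi,\sigma)$ in the closed-loop equations for
$X$ gives the \emph{auxiliary system} $\dot X=F(X)$, namely
\begin{equation}\label{aux}
\begin{aligned}
\dot\bz&=\bff(\bz),\\
\dot\xi&=A_d\xi+B_d\sigma-S(\xi,\sigma),\\
\dot{\hat\theta}&=\beta(\eta)\sat_{d+1}(\sigma)-\dzv(\hat\theta).
\end{aligned}
\end{equation}
The field $F$ is locally Lipschitz and does not involve $\ell$ or
$\kappa$. Since $\beta\sat_{d+1}$ is bounded, every sufficiently
large centered cube $\Theta\supset\B$ is forward invariant for
$\hat\theta$, both in \eqref{reg} and in \eqref{aux}.

If $\bz\in\Zc$, then $|\sigma|\le2a_1<l_{d+1}$. Hence \eqref{aux}
preserves the set $\{D_0=0\}$, and on it
$\dot{\hat\theta}=\Gamma(\bz,\hat\theta)$ with
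\[
\Gamma(\bz,\vartheta)=\beta(\tau)[\phi(\vartheta,\tau)-\phi(\theta,\tau)]
-\dzv(\vartheta).
\]
As $\Gamma(\bz,\theta)=0$, the set $\{D=0\}$ is preserved too, and
$\sigma$ vanishes on it.

\begin{lemma}\label{l1}
Let Assumptions \ref{as1}--\ref{as3} and \eqref{par} hold. For each
$R>0$ there are $M_1\ge1$ and $T>0$ such that the solutions of
\eqref{aux} with $D_0(0)\le R$ satisfy $D_0(t)\le M_1D_0(0)$ for all
$t\ge0$, and $D_0(T)\le\frac12D_0(0)$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{l2}
Let Assumptions \ref{as1}, \ref{as3}, \ref{as4}.(i), \ref{as5} and
\eqref{par} hold. For each cube $\Theta$ as above there is $T'>0$
such that the solutions of \eqref{aux} starting in
$\Zc\times\{0\}\times\Theta$ satisfy
$|\tilde\theta(T')|\le\frac12|\tilde\theta(0)|$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Adaptive Output Regulation}

\begin{proposition}\label{main}
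Consider \eqref{plant} and \eqref{reg} under Assumptions
\ref{as1}--\ref{as3}, with $\phi$ bounded, $\beta$ smooth and
bounded, and parameters satisfying \eqref{par}. Let compact sets
$\mathcal C_z\subset\R^n$, $\mathcal C_x\subset\R$ and
$\mathcal C_{x_c}\subset\R^{2d+m+1}$ be given. There are $\ell^*>1$
and $C>0$ such that, for all $\ell\ge\ell^*$, all
$\kappa\ge\ell^{2d+4}$ and all initial conditions in
$\mathcal P\times\mathcal W\times\mathcal C_z\times\mathcal C_x
\times\mathcal C_{x_c}$:
\begin{itemize}
\item[(a)] the trajectory is bounded, and $\|x\|_a\le C/(\kappa\ell)$;
\item[(b)] if Assumptions \ref{as4}.(i) and \ref{as5} also hold, then
$x(t)\to0$ and $\hat\theta(t)\to\theta$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $R$ larger than all initial values of $D_0$ and $|x|$, and an
invariant cube $\Theta$ containing all initial values of
$\hat\theta$. Take $M_1$ and $T$ from Lemma~\ref{l1}, and define the
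compact set
\[
K=\{(X,x):D_0\le(M_1+1)R,\ \hat\theta\in\Theta,\ |x|\le R\}.
\]
The estimates below hold as long as $(X,x)$ stays in $K$. The letter
$C$ and the symbol $O(\cdot)$ involve constants independent of
$\ell\ge1$, $\kappa$, time and the initial condition.

\emph{Step 1: the closed loop as a perturbation of \eqref{aux}.}
Since $q+bq_0$ vanishes at $x=0$,
\begin{align}
\dot x&=b\,(\xi_1-\kappa x)+O(|x|),\label{x}\\
\dot\xi&=A_d\xi+B_d\sigma-S(\hat\xi,\hat\sigma)+O(|x|).\label{xi}
\end{align}
Put $\varepsilon_i=\ell^{d+1-i}(\xi_i-\hat\xi_i)$ for $i\le d$, and
$\varepsilon_{d+1}=\sigma-\hat\sigma$. The saturations are bounded
and Lipschitz, so
\begin{equation}\label{p}
\dot X=F(X)+p,\qquad |p|\le C\min\{1,|\varepsilon|+|x|\}.
\end{equation}
The function $L_F\sigma$ is Lipschitz on $K$ and vanishes on
$\{D=0\}$. The point $\bz^*\in\Zc$ nearest to $\bz$ has the same
$\rho$, so comparison with $(\bz^*,0,\theta)$ gives $L_F\sigma=O(D)$.
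Therefore
\begin{equation}\label{sig}
\dot\sigma=O(D+|\varepsilon|+|x|).
\end{equation}

\emph{Step 2: the observer error and the output.}
Subtracting the observer from \eqref{xi} cancels $S$ and gives
\[
\dot\varepsilon=\ell F_e\varepsilon+\ell^{d+1}g\,(\xi_1-\kappa x)
+B_{d+1}\dot\sigma+O(\ell^d|x|).
\]
The function $\chi=\int_0^x dr/b(\bz,r)$ satisfies $\chi=O(|x|)$ and,
by \eqref{x}, $\dot\chi=\xi_1-\kappa x+O(|x|)$. Set
\[
e=\varepsilon-\ell^{d+1}g\chi,\qquad y=\ell^{d+1}x .
\]
Then $|\varepsilon|+|x|=O(|e|+|y|)$, and \eqref{x}, \eqref{sig} yield
\begin{align*}
\dot e&=\ell F_ee+O(D+|e|+\ell|y|),\\
\dot y&=-\kappa by+O(\ell^{d+1}D+|y|).
\end{align*}
Let $P>0$ solve $PF_e+F_e^\top P=-I$, and let $V=e^\top Pe+y^2$. By
Young's inequality,
\[
\dot V\le-\Big(\frac\ell2-C\Big)|e|^2
-(2\kappa b_0-C\ell^{2d+3})y^2+\frac C\ell D^2 .
\]
Hence there is a constant $\alpha>0$ such that, for large $\ell$ and
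all $\kappa\ge\ell^{2d+4}$,
\begin{equation}\label{V}
\dot V\le-2\alpha\ell V+CD^2/\ell .
\end{equation}

\emph{Step 3: boundedness.}
Initially $\sqrt V=O(\ell^{d+1})$, and $D$ is bounded on $K$. So
\eqref{V} gives
$\sqrt{V(t)}\le C\ell^{d+1}\mathrm e^{-\alpha\ell t}+C/\ell$, which
is $O(1/\ell)$ after the time $(d+2)\log\ell/(\alpha\ell)$. Before
that time $|p|\le C$. Thus, on any interval of length at most $T$,
\begin{equation}\label{int}
\textstyle\int|p|\le C(1+\log\ell)/\ell .
\end{equation}
Suppose $D_0(jT)\le R$, and compare $X$ with the solution of
\eqref{aux} that starts from $X(jT)$. By Lemma~\ref{l1}, that
solution stays in the projection of $K$, where $F$ is Lipschitz.
Gronwall's inequality gives, for $0\le t\le T$,
\begin{equation}\label{win}
\begin{aligned}
D_0(jT+t)&\le M_1D_0(jT)+C\textstyle\int_{jT}^{jT+t}|p|,\\
D_0(jT+T)&\le\tfrac12D_0(jT)+C\textstyle\int_{jT}^{jT+T}|p|.
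\end{aligned}
\end{equation}
By \eqref{int}, the last terms are at most $R/2$ for large $\ell$. By
induction, $D_0(jT)\le R$ and $D_0\le(M_1+\frac12)R$. Also, for large
$\kappa$, \eqref{x} shows that $|x|$ decreases when $|x|=R$. Hence
$(X,x)$ never leaves $K$. As $V$ is bounded, so are $\hat\xi$ and
$\hat\sigma$, and the solution exists and is bounded for all $t\ge0$.

Taking upper limits in \eqref{win}, \eqref{p} and \eqref{V} gives
\begin{equation}\label{gain}
\|D_0\|_a\le C\|p\|_a,\qquad \|p\|_a\le(C/\ell)\|D\|_a .
\end{equation}
By \eqref{x}, $\|x\|_a\le(C/\kappa)\|D_0\|_a\le C/(\kappa\ell)$. This
proves (a).

\emph{Step 4: convergence.}
Compare $X$ on $[t,t+T']$ with the solution of \eqref{aux} that
starts from $(\bz^*(t),0,\hat\theta(t))$. This point is within
$D_0(t)$ of $X(t)$. Lemma~\ref{l2} and Gronwall's inequality give
\[
|\tilde\theta(t+T')|\le\tfrac12|\tilde\theta(t)|+CD_0(t)
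+C\textstyle\int_t^{t+T'}|p| .
\]
Taking upper limits and using \eqref{gain}, we get
$\|\tilde\theta\|_a\le C\|p\|_a$, and then
\[
\|D\|_a\le(C/\ell)\|D\|_a .
\]
For $\ell>C$ this forces $D\to0$. Hence $\hat\theta\to\theta$, and
$x\to0$ by \eqref{x}.
\end{proof}

\begin{corollary}\label{cor}
Suppose that
$\phi_\vartheta(\vartheta,r)=-\omega(\vartheta,r)\beta(r)^\top$ on
$\B\times\tau(\Zc)$, with a scalar $\omega$ such that
$\omega(\theta,r)>0$. Then, with the parameters \eqref{par}, both
conclusions of Proposition~\ref{main} hold under Assumptions
\ref{as1}--\ref{as4} alone.
\end{corollary}
\begin{proof}
If $\beta\phi_\vartheta(\theta,\tau)v\equiv0$ along a solution in
$\Zc$, then $\beta^\top v\equiv0$. So
$\phi(\theta+\varrho v,\tau)\equiv\phi(\theta,\tau)$ for small
$\varrho>0$, and $v=0$ by Assumption~\ref{as4}.(ii). Thus
Assumption~\ref{as5} holds.
\end{proof}

The corollary covers the linear, arctangent and rational
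parameterizations of \cite[Remark~5]{WK}, with the sign of $\beta$
chosen to satisfy Assumption~\ref{as4}.(i). It also covers the pair
$\phi,\beta$ of \cite[Section~IV]{WK}.

\section{An Illustrative Example}\label{s4}

This section shows that Assumptions \ref{as1}--\ref{as4} do not imply
$x\to0$, even if the difference in Assumption~\ref{as4}.(ii) is
multiplied by $\beta(\tau(\bz(t)))$. Consider
\[
\dot w_1=w_2,\quad \dot w_2=-w_1,\quad \dot z=-z,\quad \dot x=-w_1+u,
\]
with $\mathcal W$ the unit circle and $\mathcal P$ a point. Take
$d=2$, $\tau=w$, $\theta=1$ and $\B=[-2,2]$. Near
$\B\times\mathcal W$, let
\[
\phi(\vartheta,r)=-r_1+\psi(1-\vartheta,r),\qquad\psi(0,r)=0.
\]
Assumptions \ref{as1}--\ref{as3} hold with $\mathcal A_z=\{0\}$. Fix
$\lambda$ and $g$ as in \eqref{par}, and let $z=0$ and
$w(t)=(\cos t,-\sin t)$. When $\mu=1-\hat\theta>0$ and
$\zeta=(\xi,\hat\xi,\hat\sigma,x)$ are small, the saturations and the
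dead zone are inactive, whatever the $l_i$ and $c_i$ are. The closed
loop is then
\begin{equation}\label{ex}
\begin{aligned}
\dot\xi&=A_2\xi-(A_2+\lambda I)\hat\xi+B_2(\psi-\xi_1-\hat\sigma),\\
\dot{\hat\xi}&=-\lambda\hat\xi+\Lambda_\ell G(\kappa x-\hat\xi_1),\\
\dot{\hat\sigma}&=\ell^3g_3(\kappa x-\hat\xi_1),\qquad
\dot x=\xi_1-\kappa x,\\
\dot\mu&=-\beta(w+\xi)\hat\sigma,
\end{aligned}
\end{equation}
with $\psi=\psi(\mu,w+\xi)$. Write the equations for $\zeta$ as
$\dot\zeta=N\zeta+J\psi$. For $\psi=0$, Step~2 gives \eqref{V} with
$D=|\xi|$, and $\dot\xi=-\lambda\xi+O(\sqrt V)$. So $V+|\xi|^2$ is a
strict Lyapunov function, and $N$ is Hurwitz, for $\ell\ge\ell_0$ and
$\kappa\ge\ell^8$, where $\ell_0$ depends only on $\lambda$ and $g$.
We consider only such gains. In the rest of this section, constants
may depend on them.

A periodic solution of \eqref{ex} with $x\equiv0$ has
$\hat\xi\equiv0$, because $g_1>0$. It follows that $\hat\sigma$ is
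constant, $\xi\equiv0$ and $\psi\equiv\hat\sigma$. It is therefore
enough to find arbitrarily small periodic solutions $(\zeta,\mu)$
with $\mu>0$ and $\psi(\mu(t),w(t))$ nonconstant. Along them, $x$
does not tend to zero.

\emph{The condition as stated.} Take $\beta=0$ and
$\psi=\mu(2+r_1)$. Assumption~\ref{as4} holds, and the difference in
(ii) is even nonzero at every instant when $\vartheta\ne\vartheta'$.
Now $\mu$ is constant. For small $\mu>0$, $\zeta$ obeys a stable
linear equation forced by $\mu(2+w_1(t))$. Its periodic solution is
$O(\mu)$ and has the required property. This disproves
\cite[Proposition~2]{WK} as stated.

\emph{The condition with $\beta$ inserted.} Here we use the lag of
the observer, a known source of instability in slow adaptation
\cite{KRP}. Take
\[
\psi(\mu,r)=\mu^7\beta(r)+\mu^5\sin(1/\mu)\gamma(r),
\]
where $\beta,\gamma$ are smooth, and $\beta(w(t))$, $\gamma(w(t))$
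are supported in $[3,4]$ and $[1,2]$ modulo $2\pi$, respectively. The
function $\psi$ is $C^2$, and $\beta\psi=\mu^7\beta^2$ on
$\mathcal W$. If $\beta$ is not identically zero on $\mathcal W$,
then Assumption~\ref{as4} holds, also with $\beta$ inserted in (ii).

For a $2\pi$-periodic input $\psi(t)$, the periodic solution of
$\dot\zeta=N\zeta+J\psi$ has
$\hat\sigma(t)=\int_0^{2\pi}k(t')\psi(t-t')\,dt'$. Here $k(t)$ is the
$\hat\sigma$-component of $(I-\mathrm e^{2\pi N})^{-1}\mathrm e^{Nt}J$.
It is analytic, and it is not identically zero, because a constant
input gives $\hat\sigma=\psi$. Hence
\[
\bar c=\frac1{2\pi}\int_3^4\!\!\int_1^2
\beta(w(t))\,k(t-t')\,\gamma(w(t'))\,dt'\,dt
\]
is a nonzero continuous bilinear form on the Fr\'echet spaces of
smooth functions with these supports. Its zero set is closed and
nowhere dense. By Baire's theorem, we can fix $\beta,\gamma$ so that
$\bar c\ne0$ for all integers $\ell\ge\ell_0$, $\kappa\ge\ell^8$.

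Fix such gains and a small $\mu_0>0$. We use a Lyapunov--Schmidt
reduction. Given a continuous $2\pi$-periodic $\zeta$ with
$\sup|\zeta|\le\mu_0^4$, let $\nu$ be the mean of
$\beta(w+\xi)\hat\sigma$, and put
\[
\mu(t)=\mu_0+\textstyle\int_0^t\big(\nu-\beta(w+\xi)\hat\sigma\big).
\]
Map $\zeta$ to the periodic response to $\psi(\mu,w+\xi)$. Since
$\psi=O(\mu_0^5)$ and its first derivatives are $O(\mu_0^3)$, this
map is a contraction of the ball into itself. Its fixed point is
$O(\mu_0^5)$ and is continuous in $\mu_0$. At the fixed point,
\begin{align*}
\psi(\mu,w+\xi)&=\mu_0^5\sin(1/\mu_0)\gamma(w)+O(\mu_0^7),\\
\nu&=\bar c\,\mu_0^5\sin(1/\mu_0)+O(\mu_0^7).
\end{align*}
So $\nu$ vanishes for arbitrarily small $\mu_0>0$, and each zero
gives a periodic solution of \eqref{ex} with $\mu>0$. The function
$\psi(\mu(t),w(t))$ is zero at $t=0$ and nonzero wherever
$\beta(w(t))\ne0$. Regulation thus fails for all these integer gains,
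and no thresholds $\ell^*$, $\kappa^*(\ell)$ exist.

\section{Conclusion}\label{s5}

The regulator of \cite{WK} has been analyzed with one quadratic
inequality and two comparisons with an auxiliary system. The
minimum-phase and immersion assumptions give semiglobal boundedness
and practical regulation. Monotonicity and linearized excitation make
the regulation asymptotic, whereas the excitation condition of the
preprint does not suffice in general.

\appendix
\subsection{Proof of Lemma \ref{l1}}

Since $|\sigma|\le2a_1+|h(\bz)-h(\bz^*)|$, we have
$\sat_{d+1}(\sigma)=\sigma$ whenever $\bz$ is near $\Zc$. In that
case, with $\xi_{d+1}:=0$,
\begin{equation}\label{casc}
\dot\xi_i=\xi_{i+1}-\sat_i(\lambda\xi_i+\xi_{i+1}),\qquad i\le d .
\end{equation}
If $D_0(0)$ is below a small threshold, Assumption~\ref{as2} keeps
$\bz$ near $\Zc$, and \eqref{casc} reads $\dot\xi=-\lambda\xi$. Both
claims then hold for all large $M_1$ and $T$. For $D_0(0)$ between
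this threshold and $R$, it suffices to show that $D_0$ is bounded and
tends to zero, uniformly in the initial condition.

For $|\bz|_c$ this is Assumption~\ref{as1}. In particular,
\eqref{casc} holds after a fixed time. As $\dot\xi-A_d\xi$ is
uniformly bounded, $\xi$ is uniformly bounded on bounded time
intervals. Let $0<\varrho\le l_i/2$. If $|\xi_{i+1}|\le\varrho$ and
$\lambda|\xi_i|\ge3\varrho$, then \eqref{casc} shows that $|\xi_i|$
decreases at a rate of at least $\varrho$. So uniform convergence of
$\xi_{i+1}$ to zero implies that of $\xi_i$. Downward induction from
$\xi_{d+1}=0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{l2}}

Write $\Gamma(\bz,\vartheta)=-Q(\bz,\vartheta)(\vartheta-\theta)$,
where
\begin{align*}
Q(\bz,\vartheta)&=\textstyle\int_0^1
H(\bz,\theta+r(\vartheta-\theta))\,dr,\\
H(\bz,\vartheta)&=-\beta(\tau)\phi_\vartheta(\vartheta,\tau)
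+\diag(\dz_i'(\vartheta_i)),
\end{align*}
and let $L>0$ bound $\|H\|$ on $\Zc\times\Theta$. Because $\theta$ is
interior to $\B$, Assumption~\ref{as4}.(i) says that
$(v^\top\beta)(\phi_\vartheta v)\le0$ for all $v$, on $\Zc\times\B$.
The vectors $\beta$ and $\phi_\vartheta^\top$ are therefore linearly
dependent, since otherwise both factors could be made equal to $1$.
So $H$ and $Q$ are symmetric and positive semidefinite on
$\Zc\times\B$.

If $Q(\bz,\vartheta)v=0$ with $\vartheta\in\B$, the continuous
nonnegative integrand of $v^\top Qv$ vanishes at $r=0$. Hence
$\beta\phi_\vartheta(\theta,\tau)v=0$. By Assumption~\ref{as5}, for
each $\bz(0)\in\Zc$, $\vartheta\in\B$ and unit vector $v$, the
integral below is thus positive for some $T_1$. By continuity and
compactness, there are common $T_1,\alpha_0>0$ with
\[
\textstyle\int_0^{T_1}|Q(\bz(t),\vartheta)v|\,dt\ge\alpha_0|v| .
\]

If $|\vartheta_i|\ge a_{0,i}+\epsilon_{0,i}$, then
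$\operatorname{sign}(\vartheta_i)\Gamma_i\le
2a_1a_{2,i}-c_i\epsilon_{0,i}/2<0$. So $\B$ is forward invariant and
is reached from $\Theta$ within a fixed time $T_0$. During that time,
$|\tilde\theta|$ grows by a factor of at most $\mathrm e^{LT_0}$. For
a solution in $\B$,
\[
|\dot{\hat\theta}|^2=|Q\tilde\theta|^2\le L\,\tilde\theta^\top Q\tilde\theta
=-\frac L2\frac{d}{dt}|\tilde\theta|^2 .
\]
Since $\Gamma$ is $L$-Lipschitz in $\vartheta$, the Cauchy--Schwarz
inequality gives
\begin{align*}
\alpha_0|\tilde\theta(0)|
&\le\textstyle\int_0^{T_1}|\Gamma(\bz(t),\hat\theta(0))|\,dt\\
&\le(1+LT_1)\textstyle\int_0^{T_1}|\dot{\hat\theta}|\,dt\\
&\le(1+LT_1)\sqrt{\tfrac{LT_1}2
\big(|\tilde\theta(0)|^2-|\tilde\theta(T_1)|^2\big)} .
\end{align*}
Thus, in $\B$, each window of length $T_1$ multiplies
$|\tilde\theta|$ by at most a fixed factor less than $1$. Take
$T'=T_0+jT_1$ with $j$ large. \hfill$\blacksquare$

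\end{document}
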